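\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathfrak{d}}

\begin{document}
\title{Limits to detecting changes in the covariance structure of functional data with estimated weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{center}\textbf{Abstract}\end{center}
Tests for covariance changes in functional data weight the $\dd=d(d+1)/2$ products of $d$ projection scores by their estimated covariance or variances. We determine how much such a weighting can achieve in the minimax sense, for independent centered observations with finite fourth moments, a given basis and a change in the middle of the sample. If the covariance of the products is known, a signal-to-noise ratio of order $d$ suffices for detection. If it is unknown, the detection boundary is $\dd+O(d)$ for every sample size $n\geq\dd$, and for $n\leq\dd$ even a noiseless change can be undetectable. For diagonal weights, weakly correlated products and $n\geq\dd$, the boundary is of order $d^{3/2}$. For functional weights with a small offset $\tau$ and a fourth moment of at most one, it is of order $\min(n,\tau^{-2/3})$, whereas $\tau^{-1/2}$ suffices with known weights. The lower bounds hold for all tests and carry over to time series models that contain independent sequences.
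\end{minipage}
\end{center}

\textbf{Keywords:} Change point analysis, covariance change, functional data, minimax lower bound, studentization

\section{Introduction}
Estimates of brain connectivity from resting state functional magnetic resonance imaging (fMRI) treat the covariance of the images as constant during a scan. Stoehr, Aston and Kirch \cite{SAK} test this assumption without a parametric model. They project each image on $d$ basis functions and, following \cite{Aue}, look for a mean change in the $\dd=d(d+1)/2$ products of the scores. Their first statistic corrects for the full long-run covariance of these products. Since that matrix is hard to estimate, their second statistic corrects only for its diagonal. Their weighted functional statistic keeps all products and adds an offset to each estimated variance. In each case the weights are meant to reveal small changes in directions with little noise.

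The authors point out that three eigenfunctions per spatial direction already give $378$ products, while their scans have $225$ time points. One may hope that a better covariance estimator, or a different test, would overcome this difficulty. We show that no test recovers the power available with known weights, and we find the size of the loss for all three kinds of weights. The loss does not disappear when the sample size is much larger than $\dd$. Table \ref{tab} summarizes the results, which concern independent centered observations with a change in the middle of the sample.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Weights & Conditions & Known weights & Unknown weights\\
 & & (sufficient order) & (boundary)\\
\midrule
full covariance & $n\geq\dd$ & $d$ & $\dd+O(d)$\\
variances only & $n\geq\dd$, weak correlation & $d$ & $\asymp d^{3/2}$\\
offset $\tau$ & $n\gtrsim\tau^{-2/3}$, $\E\|X\|^4\leq1$ & $\tau^{-1/2}$ & $\asymp\tau^{-2/3}$\\
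\bottomrule
\end{tabular}
\caption{Weighted signal-to-noise ratio needed for detection, for large $d$ and small $\tau$.}
\label{tab}
\end{table}

Minimax theory for covariance testing has mainly measured a change in a norm that does not involve fourth moments. Cai and Ma \cite{CM} obtain the rate $d/n$ for the squared Frobenius norm in a Gaussian one-sample problem, and Moen \cite{Moen} treats changes in operator norm for sub-Gaussian data. The effect of a misspecified covariance on tests for a mean change is studied in \cite{AK}. Weights with an offset have recently been analyzed for functional mean changes in \cite{KRW} and \cite{ZF}, and they also underlie the regularized kernel tests of \cite{HSL}. Power bounds for a diagonally studentized covariance test are given in \cite{SZ}. We are not aware of matching bounds for a studentized distance under the sole assumption that it is defined.

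The closest lower bounds come from two other areas. Kong and Valiant \cite{KV} show that a linear signal in $p$ variables with arbitrary unknown covariance cannot be detected from $o(p)$ observations. Our first two constructions use the same idea of hiding a direction with little noise. Here the direction has to be hidden among rank-one matrices, and in the first construction for every sample size. For discrete distributions on $p$ points, two-sample testing involves the factor $p^{2/3}$ in total variation \cite{CDVV} and $p^{3/4}$ in Hellinger distance \cite{DK,DKW}. Our lower bound for diagonal weights adapts the construction of Diakonikolas and Kane \cite{DK}, so the contribution in that part is a matching test for arbitrary real-valued products. The discrete exponent $3/4$ turns out not to be the answer for the full covariance. There the exponent is one, and we also obtain the leading constant.

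Section \ref{model} introduces the model, and Section \ref{known} gives the benchmark of known weights. The full covariance is treated in Sections \ref{full} and \ref{hidden}, diagonal weights in Section \ref{diagonal} and functional weights in Section \ref{offset}. Section \ref{concl} discusses what remains open. All proofs are in the supplementary material.

\section{Detection boundaries for weighted covariance changes}
\subsection{Change point model}\label{model}
We work in the following submodel of the at most one change model of \cite{SAK}. The space $\mathcal L^2(\mathcal Z)$ is assumed to be infinite-dimensional.

\begin{assumption}\label{ass}
The sample size $n=2m$ is at least $8$. The observations $X_1,\ldots,X_n\in\mathcal L^2(\mathcal Z)$ are independent and centered with $\E\|X_t\|^4<\infty$. They have law $P$ for $t\leq m$ and law $Q$ for $t>m$.
\end{assumption}

The null hypothesis is $P=Q$. An \emph{alternative} is a pair $(P,Q)$ for which the difference $\Delta$ of the covariance operators of $Q$ and $P$ is not zero. Throughout, $\alpha,\beta\in(0,1)$ are fixed. We write $c$ for sufficiently small and $C$ for sufficiently large positive constants that depend at most on $\alpha$ and $\beta$.

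\begin{definition}
A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. A class of alternatives is \emph{detectable} if some test of level $\alpha$ has power at least $1-\beta$ against all of its members. It is \emph{undetectable} if every test of level $\alpha$ has power at most $\alpha+\beta$ against one of its members.
\end{definition}

Put $y_t=-1$ for $t\leq m$ and $y_t=1$ for $t>m$. Symbols without a time index refer to a uniformly chosen time point, so that $X$ has law $(P+Q)/2$. For given orthonormal functions $v_1,\ldots,v_d$, $d\geq2$, let
\[
\eta_t=(\langle X_t,v_l\rangle)_{l\leq d},\qquad q_t=\vech[\eta_t\eta_t^T],\qquad
\delta=\E q_n-\E q_1,\qquad \Sigma=\Cov(q).
\]
The signal-to-noise ratios that belong to full and diagonal weights are
\begin{equation}\label{rho}
\rho=\frac n4\,\delta^T\Sigma^{-}\delta=n\max_{\ell\text{ affine}}\E\left[2y\,\ell(q)-\ell(q)^2\right],
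\qquad
\rho^D=\frac n4\sum_{j=1}^{\dd}\frac{\delta_j^2}{\Sigma_{jj}}.
\end{equation}
Here $\Sigma^-$ is the Moore--Penrose inverse and $0/0=0$. The second expression for $\rho$ follows from $\Cov(y,q)=\delta/2$ and shows that $0\leq\rho\leq n$. If $\Sigma$ is replaced by the average covariance within the two regimes, $\Sigma-\delta\delta^T/4$, then $\rho$ becomes $\rho/(1-\rho/n)$. Thus $\rho=n$ describes a noiseless change: some quadratic form of the scores is constant before the change and equal to another constant afterwards.

For the functional version, let $\Sigma^F$ be the covariance operator of $X\otimes X$ in the space of Hilbert--Schmidt operators, whose norm we denote by $\|\cdot\|_2$. For an offset $\tau>0$ put
\begin{equation}\label{rhotau}
\rho^\tau=\frac n4\left\langle\Delta,(\Sigma^F+\tau)^{-1}\Delta\right\rangle
=n\max_{\ell=\langle A,X\otimes X\rangle+b}\left\{\E\left[2y\ell-\ell^2\right]-\tau\|A\|_2^2\right\}.
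\end{equation}
Suppose that the score products are uncorrelated and that $\tau$ is the variance of the first squared score. Then these are, within a factor of two, the population weights of the weighted functional statistic of \cite{SAK}.

\subsection{Known weights}\label{known}
Most of our tests combine a U-statistic as in \cite{CQ} with a symmetry argument as in \cite{EE}. Let
\[
W_t=q_{m+t}-q_t\qquad\text{or}\qquad W_t=X_{m+t}\otimes X_{m+t}-X_t\otimes X_t,\qquad t\leq m.
\]
These differences are i.i.d., and they are symmetric under the null hypothesis. Their second moment $\Gamma=\E W_1\otimes W_1$ equals $2\Sigma+\delta\delta^T/2$ in the first case, so that
\begin{equation}\label{Gamma}
2\Sigma\preceq\Gamma\preceq4\Sigma .
\end{equation}
The same holds with $\Sigma^F$ in the second case.

Put $h=\lfloor m/2\rfloor\geq n/5$. We call $W_{h+1},\ldots,W_{2h}$ the pilot sample and write $\E^*$ for the expectation given this sample. Let $\kappa(w,w')=\langle\varphi(w),\varphi(w')\rangle$, where $\varphi$ is an odd map into a separable Hilbert space. It may depend on the pilot sample and has to satisfy $\E^*\|\varphi(W_1)\|^2<\infty$. We reject if
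\begin{equation}\label{test}
U_n>\sqrt{2V_n/\alpha},\qquad U_n=\sum_{s\neq t\leq h}\kappa(W_s,W_t),\quad V_n=\sum_{s\neq t\leq h}\kappa(W_s,W_t)^2 .
\end{equation}

\begin{Lemma}\label{kernel}
Under Assumption \ref{ass}, the test \eqref{test} has level $\alpha$. Let $\mu=\E^*\kappa(W_1,W_2)$, and let $\nu>0$ satisfy $\E\kappa(W_1,W_2)^2\leq\nu^2$. Then the test accepts with probability at most $\beta/2+\Pr(h\mu<C\nu)$.
\end{Lemma}

If $\Sigma$ is known, we can take $\kappa(w,w')=w^T\Sigma^-w'$. Then $\mu=4\rho/n$, and $\nu^2=16\dd$ is admissible by \eqref{Gamma}. Hence $\rho\geq Cd$ suffices for power $1-\beta$. In the same way, $\rho^\tau\geq C\tau^{-1/2}$ suffices if $\Sigma^F$ is known and $\E\|X\|^4\leq1$, because $\tr[(\Sigma^F(\Sigma^F+\tau)^{-1})^2]\leq1/\tau$. No further moments are needed, so the losses below come from not knowing the weights.

\subsection{Correcting for the full covariance}\label{full}
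Let $H$ be the orthogonal projection in $\mathbb R^n$ onto the span of the $\dd$ empirically centered sequences of score products, and let $r=H(y_1,\ldots,y_n)^T$. Then $\sum_tr_t^2=4S_m^T\hat\Sigma^-S_m$, where $S_m=n^{-1/2}\sum_{t\leq m}(q_t-\bar q)$ is the CUSUM vector of \cite{SAK} and $\hat\Sigma$ is the empirical covariance of the products. We add a quartic term, which in the proof compensates for a few very large products, and reject if
\begin{equation}\label{Tn}
T_n=\sum_{t=1}^nr_t^2+\frac1{\sqrt\dd}\sum_{t=1}^nr_t^4>\dd+\frac{28}{\alpha}\sqrt\dd .
\end{equation}

\begin{theorem}\label{thm.full}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[a)] The class $\{\rho\geq\min(n,\dd-C\sqrt\dd)\}$ is undetectable. If $n\leq\dd$, then so is $\{\rho=n\}$.
\item[b)] The class $\{\rho\geq\dd+C\sqrt\dd\}$ is detectable, by the test \eqref{Tn}.
\item[c)] With $\lfloor d^2/4\rfloor$ in place of $\dd$, the first assertion of a) remains true if both hypotheses are restricted to scores with $\frac12I\preceq\Cov(\eta_t)\preceq2I$ and $\E e^{\langle x,\eta_t\rangle}\leq e^{2|x|^2}$ for all $x\in\mathbb R^d$.
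\end{itemize}
\end{theorem}

The limit in Theorem 1 of \cite{SAK} has a mean of order $\dd$ and a standard deviation of order $\sqrt\dd$. This suggests that a change becomes visible once its signal exceeds the standard deviation. By Theorem \ref{thm.full}, a guarantee that is uniform over the distributions requires it to reach the mean. With $225$ time points, the regime $n\leq\dd$ begins at $d=21$. The proof for this regime does not use the position of the change.

\begin{remark}
The laws constructed for part a) are singular, but this is not essential. Adding independent Gaussian noise with a small variance to the scores does not increase total variation distances, and it changes the lower bound on $\rho$ obtained from \eqref{rho} arbitrarily little.
\end{remark}

\subsection{A change hidden in Gaussian scores}\label{hidden}
The changes used for Theorem \ref{thm.full} are very small in Hilbert--Schmidt norm. We now give an almost noiseless change that stays hidden although it is, up to a constant, as large as the changes that an unweighted statistic detects.

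\begin{example}[Change in connectivity between two groups of scores]\label{ex}
Let $d=2k$ with $k\geq4$ even, $O\in SO(k)$ and $0<a\leq k^{-1/2}$. Draw $v$ uniformly from the unit sphere of $\mathbb R^k$ and, independently, $\zeta$ uniformly from $[a(1-1/k),a]$. Then draw $u$ uniformly from the unit vectors with $\langle u,Ov\rangle=y\zeta$. With independent $\chi_k$-distributed radii $R_1,R_2$, put
\[
\eta=(\eta^{(1)},\eta^{(2)})=(R_1u,R_2v),\qquad X=\sum_{l\leq d}\eta_lv_l .
\]
Each half of $\eta$ is standard Gaussian in both regimes. The quadratic form
\[
\ell=\frac{\langle\eta^{(1)},O\eta^{(2)}\rangle}{ka}=\frac{yR_1R_2\zeta}{ka}
\]
is negative before the change and positive after it. We have $\E\ell^2\leq1$, and $\E y\ell\geq1-2/k$ because $(\E R_1)^2\geq k-1$. The cross-covariance of the halves is $y(\E R_1)^2(\E\zeta)O/k$. If $A$ denotes the symmetric matrix of $\ell$, it follows that
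\begin{equation}\label{exfacts}
\E[2y\ell-\ell^2]\geq1-\frac4k,\qquad\|A\|_2^2=\frac1{2ka^2},\qquad\|\Delta\|_2^2\geq ka^2 .
\end{equation}
\end{example}

\begin{theorem}\label{thm.hidden}
Let Assumption \ref{ass} hold and let $d$ be divisible by four. Let $\mathcal G$ be the class of alternatives for which every $X_t$ lies in the span of $v_1,\ldots,v_d$ and each half of $\eta_t$ is standard Gaussian.
\begin{itemize}
\item[a)] If $d\leq n\leq cd^2$, the members of $\mathcal G$ with $n\|\Delta\|_2^2\geq cd$ and $\rho\geq(1-8/d)n$ form an undetectable class. This holds even for tests that keep the level only for i.i.d.\ $N(0,I_d)$ scores.
\item[b)] The members of $\mathcal G$ with $n\|\Delta\|_2^2\geq Cd$ form a detectable class, by \eqref{test} with the unweighted Hilbert--Schmidt kernel $\kappa(w,w')=\langle w,w'\rangle$.
\end{itemize}
\end{theorem}

The rate $d/n$ is the one in \cite{CM}. In the Gaussian model a change of that size has $\rho$ of order $d$, whereas here $\rho$ is almost maximal. In this range of $n$, no weighting improves the unweighted rate even if it is only asked to detect almost noiseless changes.

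\subsection{Correcting for the variances only}\label{diagonal}
With diagonal weights, the noise level depends on the correlation between the products. We measure it by
\[
\Phi^2=\sum_{i,j=1}^{\dd}\varrho_{ij}^2,\qquad\varrho_{ij}=\sup\left|\E f(W_{1,i})g(W_{1,j})\right|,
\]
where the supremum is over odd functions with $\E f(W_{1,i})^2\leq1$ and $\E g(W_{1,j})^2\leq1$. We always have $\Phi\leq\dd$, and we speak of \emph{weak correlation} if $\Phi\leq2d$. For example, suppose that both laws are invariant under sign changes of single scores, as Gaussian or elliptical scores with diagonal covariance are. Then $\varrho_{ij}=0$ for $i\neq j$ unless both products are squares, and the correlation is weak.

If the variances are known, Lemma \ref{kernel} with $\kappa(w,w')=\sum_jw_jw_j'/\Sigma_{jj}$ and $\nu=4\Phi$ shows that $\rho^D\geq C\Phi$ suffices. For unknown variances we use
\begin{equation}\label{kdiag}
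\kappa(w,w')=\sum_{j=1}^{\dd}\frac{w_jw_j'}{w_j^2+w_j'^2+G_j},\qquad G_j=\sum_{t=h+1}^{2h}W_{t,j}^2 .
\end{equation}

\begin{theorem}\label{thm.diag}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[a)] If $n\geq\dd$ and $2d\leq F\leq cd^2$, the class $\{\Phi\leq F,\ \rho^D\geq c\sqrt{\dd F}\}$ is undetectable.
\item[b)] The class $\{\rho^D\geq C\sqrt{\dd\Phi}\}$ is detectable, by \eqref{test} with the kernel \eqref{kdiag}.
\end{itemize}
\end{theorem}

The boundary is the geometric mean of $\dd$ and the benchmark for known variances. Under weak correlation it is of order $d^{3/2}$.

\subsection{Functional weights with an offset}\label{offset}
By rescaling we may assume $\E\|X\|^4\leq1$, so that $\tau$ is the offset relative to the fourth moment. We use the operator-valued differences, discard those with a large norm and regularize with an offset larger than $\tau$. With $R=h\tau^{2/3}$ and $\tilde w=w1_{\{\|w\|_2^2\leq R\}}$, let
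\begin{equation}\label{kridge}
\kappa(w,w')=\langle\tilde w,G^{-1}\tilde w'\rangle,\qquad G=R\,I+\sum_{t=h+1}^{2h}\tilde W_t\otimes\tilde W_t .
\end{equation}

\begin{theorem}\label{thm.offset}
Let Assumption \ref{ass} hold, and restrict both hypotheses to $\E\|X\|^4\leq1$.
\begin{itemize}
\item[a)] If $0<\tau\leq c$, the class $\{\rho^\tau\geq\min(n/2,c\tau^{-2/3})\}$ is undetectable.
\item[b)] If $0<\tau\leq1$, the class $\{\rho^\tau\geq C\tau^{-2/3}\}$ is detectable, by \eqref{test} with the kernel \eqref{kridge}.
\end{itemize}
\end{theorem}

For the unweighted kernel, Lemma \ref{kernel} guarantees power when $\rho^\tau\geq C/\tau$. Estimated weights thus lower the exponent in this guarantee from $1$ to $2/3$, but they cannot lower it to $1/2$.

\subsection*{Discussion}
\paragraph*{Position of the change}
Suppose that the change occurs at an unknown time in $[\vartheta n,(1-\vartheta)n]$. Our tests can be applied to the first and last $\lfloor\vartheta n\rfloor$ observations. Conversely, such a sample is part of a sample of size $2n$ with the change in the middle. The orders of the boundaries therefore stay the same, with constants depending on $\vartheta$. The leading constant in Theorem \ref{thm.full} is claimed only under Assumption \ref{ass}.

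\paragraph*{Dependence}
Independent sequences belong to the time series model of \cite{SAK}, so the lower bounds apply there. A signal-to-noise ratio based on the long-run covariance within the regimes has no finite boundary in that model, even for one score. This is an instance of the ill-posedness studied in \cite{Poe}. Let the $\xi_t$ be i.i.d.\ uniform on $[0,1]$, and let the scores have independent random signs and squares
\[
\eta_t^2=3+\xi_t-(1-\epsilon^2)\xi_{t-1}+\epsilon y_t .
\]
The squared change divided by the long-run variance is $48/\epsilon^2$. As $\epsilon\to0$, however, the law of the sample converges in total variation to the stationary law with $\epsilon=0$.

\section{Concluding remarks}\label{concl}
Stoehr, Aston and Kirch gave up the full covariance of the score products because its estimator is unstable. Our results show that no other procedure restores the benchmark of known weights uniformly over their model, and that diagonal weights and offsets incur smaller losses of their own. This does not contradict their limit theorem, which concerns a fixed distribution. Our least favorable distributions depend on $n$, and for large $n$ the change is carried by a small fraction of the observations.

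The tests given here establish the boundaries, and their constants are not meant for practical use. We have not shown that the bootstrap tests of \cite{SAK} attain the same rates. Nor have we treated an estimated basis in the upper bounds. It also remains open whether Theorem \ref{thm.diag} b) holds with ordinary correlations in the definition of $\Phi$.

\begin{thebibliography}{99}
\bibitem{AK} J.~A.~D. Aston and C. Kirch. Efficiency of change point tests in high dimensional settings. arXiv:1409.1771.
\bibitem{Aue} A. Aue, S. H\"ormann, L. Horv\'ath and M. Reimherr. Break detection in the covariance structure of multivariate time series models. \emph{Ann. Statist.} 37, 2009.
\bibitem{CM} T.~T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2013.
\bibitem{CDVV} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}, 2014.
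\bibitem{CQ} S.~X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 2010.
\bibitem{DKW} C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? \emph{Proc. SODA}, 2018.
\bibitem{DK} I. Diakonikolas and D.~M. Kane. A new approach for testing properties of discrete distributions. \emph{Proc. FOCS}, 2016.
\bibitem{EE} M.~L. Eaton and B. Efron. Hotelling's $T^2$ test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 65, 1970.
\bibitem{HSL} O. Hagrass, B.~K. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. \emph{Ann. Statist.} 52, 2024.
\bibitem{KRW} C. Kirch, H. Rano\v{s}ov\'a and M. Wendler. Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{Proc. NeurIPS}, 2018.
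\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Moen} P.~A.~J. Moen. Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.
\bibitem{Poe} B.~M. P\"otscher. Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 2002.
\bibitem{SZ} H. Shu and T. Zhu. High-dimensional two-sample covariance testing with null-preserving transformations. arXiv:2610.11249.
\bibitem{SAK} C. Stoehr, J.~A.~D. Aston and C. Kirch. Detecting changes in the covariance structure of functional time series with application to fMRI data. arXiv:1903.00288.
\bibitem{ZF} P. Zhao and L. Feng. Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.
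\end{thebibliography}

\appendix
\part*{Supplementary material}
\section{Proofs}
All lower bounds use the standard mixture argument. A class is undetectable if a mixture of its sample distributions is within total variation distance $\beta$ of a mixture of null distributions. Revealing additional variables can only increase this distance. When we specify only the scores, we put $X_t=\sum_{l\leq d}\eta_{t,l}v_l$.

\begin{proof}[Proof of Lemma \ref{kernel}]
Under the null hypothesis we may multiply $W_1,\ldots,W_h$ by independent random signs. This leaves $V_n$ unchanged. With respect to the signs, $U_n$ has mean zero and variance $2V_n$, so Chebyshev's inequality gives the level.

In general, let $\bar\varphi=\E^*\varphi(W_1)$ and $\Xi=\E^*\varphi(W_1)\otimes\varphi(W_1)$. Then $\mu=\|\bar\varphi\|^2$ and $\nu_*^2:=\E^*\kappa(W_1,W_2)^2=\|\Xi\|_2^2$. Moreover, $\E^*\langle\varphi(W_1),\bar\varphi\rangle^2=\langle\bar\varphi,\Xi\bar\varphi\rangle\leq\mu\nu_*$. The variance formula for U-statistics yields
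\[
\E^*U_n\geq h^2\mu/2,\qquad\Var^*U_n\leq4h^3\mu\nu_*+2h^2\nu_*^2,\qquad\E^*V_n\leq h^2\nu_*^2 .
\]
Let $\mu>0$ and $z=\nu_*/(h\mu)$. The test accepts only if $U_n\leq h^2\mu/4$ or $2V_n/\alpha\geq h^4\mu^2/16$. Given the pilot sample, this has probability at most $64z+32z^2+32z^2/\alpha$. Outside an event of probability $\beta/4$ we have $\nu_*^2\leq4\nu^2/\beta$. If in addition $h\mu\geq C\nu$, the conditional bound is at most $\beta/4$.
\end{proof}

\paragraph*{The full covariance}
\begin{proof}[Proof of Theorem \ref{thm.full} a) and c)]
Partition $\{1,\ldots,d\}$ into at least two groups. Let $\mathcal A$ be the space of symmetric matrices that vanish at all pairs of indices from the same group, and let $\dd_0=\dim\mathcal A$. Draw $B$ uniformly from the matrices in $\mathcal A$ with operator norm at most $1/4$.

Fix $p\in(0,1]$ and $0\leq\epsilon\leq1/4$. Given $B$, the observations are independent. With probability $p$, observation $t$ is \emph{active}, and then
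\[
\eta_t=\left(\frac{d(1+\epsilon y_t)}{1+u_t^TBu_t}\right)^{1/2}u_t
\]
with $u_t$ uniform on the unit sphere of $\mathbb R^d$. Otherwise we choose a group with probability proportional to its size, draw $u_t$ uniformly from the unit sphere of its coordinates and put $\eta_t=\sqrt d\,u_t$. All these laws are symmetric and bounded, and $\epsilon=0$ gives null distributions. For $\epsilon>0$, the function
\[
\ell=\frac{\eta^T(I+B)\eta/d-1}{\epsilon}
\]
is affine in $q$. It equals $y$ for active observations and zero otherwise. Hence $\rho\geq np$ by \eqref{rho}.

Reveal all $u_t$ and the set of active observations, and let $N$ be the size of this set. These variables are independent of $B$, and their law does not depend on $\epsilon$. The remaining information is the vector
\begin{equation}\label{radii}
\left(\frac{1+u_t^TBu_t}{1+\epsilon y_t}\right)_{t\text{ active}} .
\end{equation}
If $N\leq\dd_0$, the active functionals $B\mapsto u_t^TBu_t$ are almost surely linearly independent on $\mathcal A$. Indeed, any fewer than $\dd_0$ of them vanish at a common $B_0\neq0$, and the next one almost surely does not vanish there. Thus \eqref{radii} has a Lebesgue density. An absolutely continuous law depends continuously in total variation on an invertible linear map applied to it. By dominated convergence, the distance between the mixtures with parameters $\epsilon$ and $0$ is at most $\Pr(N>\dd_0)+o(1)$ as $\epsilon\to0$.

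Choose $np=\min\{n,\max(\beta/2,\dd_0-\sqrt{2\dd_0/\beta})\}$. Then $\Pr(N>\dd_0)\leq\beta/2$ by Markov's or Chebyshev's inequality, and the distance is at most $\beta$ for small $\epsilon$. Groups of size one give $\dd_0=\dd-d\geq\dd-\sqrt{2\dd}$, which proves the first assertion of a). If $n\leq\dd$, we take $p=1$ and let $\mathcal A$ consist of all symmetric matrices. This proves the second assertion.

For c), take two groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, so that $\dd_0=\lfloor d^2/4\rfloor$. Inactive observations have covariance $I$, and active ones satisfy $3/5\leq|\eta_t|^2/d\leq5/3$. This gives the bounds on the covariance. A uniform unit vector $u$ in $\mathbb R^k$ satisfies $\E\cosh\langle x,u\rangle\leq e^{|x|^2/(2k)}$. The exponential bound follows, since the laws are symmetric and both groups have at least $d/3$ elements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.full} b)]
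In this proof $y=(y_1,\ldots,y_n)^T$.

\emph{Null hypothesis.} By exchangeability we may fix $H$ and permute $y$ uniformly at random. For distinct indices,
\[
\E y_sy_t=-\frac1{n-1},\qquad\E y_sy_ty_uy_v=\frac3{(n-1)(n-3)} .
\]
Let $p=\tr H\leq\min(\dd,n-1)$, and put $s_2=\sum_{s\neq t}H_{st}^2$ and $s_3=\sum_{s,t,u\text{ distinct}}H_{st}H_{su}$. The rows of $H$ sum to zero, so $s_3=\sum_sH_{ss}^2-s_2$ and $\sum_{s\neq t}H_{st}=-p$. In particular $0\leq s_2\leq p$ and $|s_3|\leq p$. Expanding the square gives
\[
\E(y^THy-p)^2=2s_2-\frac{4s_3}{n-1}+\frac{3(p^2-2s_2-4s_3)}{(n-1)(n-3)}\leq11p .
\]
For a projection of rank one, this calculation shows that $\E\langle x,y\rangle^4\leq24|x|^4$ whenever the entries of $x$ sum to zero. Applied to the rows of $H$, it gives $\E\sum_tr_t^4\leq24\sum_tH_{tt}^2\leq24\dd$. Hence $\E(T_n-\dd)_+\leq28\sqrt\dd$, and the test has level $\alpha$.

\emph{Alternative.} Let $\ell$ attain the maximum in \eqref{rho} and put $\ell_t=\ell(q_t)$. Then $\sum_t\E y_t\ell_t=\sum_t\E\ell_t^2=\rho$. The centered vector $(\ell_t-\bar\ell)_t$ lies in the range of $H$, so $\sum_ty_t\ell_t=\sum_tr_t\ell_t$. With $\gamma=\dd^{-1/2}$ and $\psi(x)=\max_z(2zx-z^2-\gamma z^4)\geq0$, we obtain
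\begin{equation}\label{dual}
T_n\geq2\sum_ty_t\ell_t-\sum_t\psi(\ell_t).
\end{equation}
Dropping the quadratic term gives $\psi(x)\leq2x^2(\gamma x^2)^{-1/3}$. Distinguishing the cases $|z|\leq|x|/2$ and $|z|>|x|/2$ gives
\[
x^2-\psi(x)=\min_z\{(x-z)^2+\gamma z^4\}\geq\min(x^2/4,\gamma x^4/16).
\]
Put $K=(6/\beta)^3$ and $L_t=\{\gamma\ell_t^2>K\}$. On $L_t$ we have $\psi(\ell_t)\leq\beta\ell_t^2/3$. By Markov's inequality, with probability at least $1-\beta/3$,
\[
\sum_t\psi(\ell_t)1_{L_t}\leq\sum_t\E\ell_t^21_{L_t}.
\]
On $L_t^c$ we have $\psi(\ell_t)^2\leq\ell_t^4\leq4K(\ell_t^2-\psi(\ell_t))/\gamma$. Let $e_0=\sum_t\E(\ell_t^2-\psi(\ell_t))1_{L_t^c}$. By Chebyshev's inequality, with probability at least $1-\beta/3$,
\[
\sum_t\psi(\ell_t)1_{L_t^c}\leq\sum_t\E\ell_t^21_{L_t^c}-e_0+2\sqrt{\frac{3Ke_0}{\gamma\beta}}
\leq\sum_t\E\ell_t^21_{L_t^c}+\frac{3K}{\gamma\beta}.
\]
Finally, $\sum_ty_t\ell_t\geq\rho-\sqrt{3\rho/\beta}$ with probability at least $1-\beta/3$. By \eqref{dual},
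\[
T_n\geq\rho-2\sqrt{3\rho/\beta}-3K\sqrt\dd/\beta
\]
with probability at least $1-\beta$. If $\rho=\dd+x\sqrt\dd$ with $x\geq0$, then $\rho\leq\dd(1+x)$. The right-hand side therefore exceeds the critical value for all $x\geq C$.
\end{proof}

\paragraph*{The hidden change}
We use concentration of the Haar measure in the following form \cite[Theorem 5.17]{Meckes}. There is an absolute constant $c_0>0$ such that, for $k\geq4$, a Haar distributed $M\in SO(k)$ and a function $f$ that is $L$-Lipschitz in the Hilbert--Schmidt norm,
\begin{equation}\label{conc}
\Pr(|f(M)-\E f(M)|\geq s)\leq2\exp(-c_0ks^2/L^2),\qquad s>0 .
\end{equation}
Applied to the first column, this also covers the uniform distribution on the sphere.

\begin{Lemma}\label{haar}
There is $c_1=c_1(\beta)\in(0,1/16]$ with the following property. In Example \ref{ex}, let $O$ be Haar distributed. Given $O$, draw $N$ independent score vectors with arbitrary fixed signs $y_1,\ldots,y_N$. If $N\leq c_1k^2$ and $Na^2\leq c_1$, their joint law is within total variation distance $\beta/2$ of that of $N$ independent standard Gaussian vectors.
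\end{Lemma}

\begin{proof}
In this proof the constants $C$ are absolute. We may assume $N\geq1$. Then $k\geq c_1^{-1/2}$, so $k$ is large when $c_1$ is small. The radii have the same law in both models and can be ignored.

\emph{Step 1: the second moment.} For a uniform unit vector $u$ and a fixed unit vector $e$, the density of $\langle u,e\rangle$ is
\[
p_1(s)=b_k(1-s^2)^{(k-3)/2},\qquad b_k=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}.
\]
For two unit vectors with inner product $r\in(-1,1)$, the joint density of the two projections is
\[
p_2(s,s';r)=\frac{k-2}{2\pi\sqrt{1-r^2}}\left(1-\frac{s^2+s'^2-2rss'}{1-r^2}\right)_+^{(k-4)/2}.
\]
Let $g$ be the density of $\zeta$. With respect to independent uniform $u$ and $v$, the law in Example \ref{ex} has density $g(y\langle u,Ov\rangle)/p_1(\langle u,Ov\rangle)$. Let $O',\zeta'$ be independent copies of $O,\zeta$, and put $M=O^TO'$, which is Haar distributed. The chi-square divergence of the mixture from the Gaussian law satisfies
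\[
1+\chi^2=\E K(M)^N,\qquad K(M)=\E_{v,\zeta,\zeta'}\frac{p_2(\zeta,\zeta';r)}{p_1(\zeta)p_1(\zeta')},\qquad r=\langle v,Mv\rangle .
\]
The signs drop out because $p_2(-s,-s';r)=p_2(s,s';r)$.

Put $\omega=(1-\zeta^2)(1-\zeta'^2)$. The expression in the large parentheses of $p_2(\zeta,\zeta';r)$ is at most $\omega+2r\zeta\zeta'$. Stirling's formula gives $2\pi b_k^2=k-3/2+O(1/k)$. Since $a^2\leq1/4$, it follows that
\begin{equation}\label{ratio}
\frac{p_2(\zeta,\zeta';r)}{p_1(\zeta)p_1(\zeta')}\leq\exp\left(-\frac1{2k}+\frac C{k^2}+2a^2\right)\frac{e^{br}}{\sqrt{1-r^2}},
\end{equation}
where $b=(k-4)\zeta\zeta'/\omega$ satisfies $0\leq b\leq2ka^2\leq2$.

\emph{Step 2: integration over $v$.} Let $x=\tr M/k$ and $Z=1+(\tr M)^2+|\tr M^2|$. The moments of the sphere, together with \eqref{conc} for the $2$-Lipschitz function $v\mapsto r$, give
\begin{equation}\label{mom}
\E_vr=x,\quad\E_vr^2=\frac{(\tr M)^2+\tr M^2+k}{k(k+2)}\leq\frac1k+\frac Z{k^2},\quad
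(\E_vr^{12})^{1/3}\leq C(x^4+k^{-2})\leq\frac{CZ}{k^2}.
\end{equation}
As $k$ is even, $M$ rotates $k/2$ orthogonal planes by angles $\theta_j$. Let $z_j$ be $k/2$ times the squared length of the projection of $v$ on the $j$th plane. Then
\[
1\pm r=\frac2k\sum_j(1\pm\cos\theta_j)z_j,\qquad1\pm x=\frac2k\sum_j(1\pm\cos\theta_j).
\]
Each $2z_j/k$ has a Beta$(1,k/2-1)$ distribution. So the density of $z_j$ is at most one, and $\E z_j^{-3/4}\leq4$. Jensen's inequality yields $\E_v(1\pm r)^{-3/4}\leq4(1\pm x)^{-3/4}$, and therefore
\begin{equation}\label{neg}
\left(\E_v(1-r^2)^{-3/4}\right)^{2/3}\leq4(1-|x|)^{-1/2}.
\end{equation}
For $0\leq b\leq2$ and $|r|<1$ we have
\[
\frac{e^{br}}{\sqrt{1-r^2}}\leq1+br+\frac{r^2}2+Cb^2r^2+\frac{Cr^4}{\sqrt{1-r^2}} .
\]
For $|r|\leq1/2$ this is a Taylor expansion combined with $b|r|^3\leq b^2r^2+r^4$. For $|r|>1/2$ the last term dominates.

Let $|x|\leq1/2$. We integrate over $v$ and bound the last term by H\"older's inequality, \eqref{mom} and \eqref{neg}. Since $b|x|\leq a^2Z$ and $b^2/k\leq4a^2$, the integral is at most $1+1/(2k)+C(a^2+k^{-2})Z$. The term $1/(2k)$ cancels against the one in \eqref{ratio}. Using only \eqref{ratio} and \eqref{neg} for the other values of $x$, we arrive at
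\begin{equation}\label{Kbound}
K(M)\leq\begin{cases}\exp\left(C(a^2+k^{-2})Z\right),&|x|\leq1/2,\\ C(1-|x|)^{-1/2},&|x|>1/2.\end{cases}
\end{equation}

\emph{Step 3: integration over $M$.} The functions $\tr M$ and $\tr M^2$ have means $0$ and $1$ and Lipschitz constants $\sqrt k$ and $2\sqrt k$. By \eqref{conc}, $\E e^{Z/C}\leq2$ for an absolute constant $C$. Hence, by Jensen's inequality, the contribution of $\{|x|\leq1/2\}$ to $\E K(M)^N$ is at most $2^{Cc_1}$.

For the remaining part, the inequality between arithmetic and geometric means gives
\[
1-|x|\geq\frac1k\sum_{j\leq k/2}(1-|M_{jj}|)\geq\frac14\prod_{j\leq k/2}(1-M_{jj}^2)^{2/k}.
\]
Given the preceding columns, column $j$ is uniform on the unit sphere of a subspace of dimension $k-j+1$. So $M_{jj}^2$ is conditionally dominated by a Beta$(1/2,s_j)$ variable with $s_j=(k-j)/2\geq k/4$. The conditional expectation of $(1-M_{jj}^2)^{-k/8}$ is therefore at most
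\[
\mathrm B(1/2,s_j-k/8)/\mathrm B(1/2,s_j)\leq C,
\]
because $\mathrm B(1/2,s)\asymp s^{-1/2}$ for $s\geq1/2$. As $2N/k\leq k/8$, this implies $\E(1-|x|)^{-N}\leq4^NC^k$. By \eqref{conc}, $\Pr(|x|>1/2)\leq2e^{-c_0k^2/4}$. The Cauchy--Schwarz inequality and \eqref{Kbound} now give
\[
1+\chi^2\leq2^{Cc_1}+\exp\left(Cc_1k^2+Ck-c_0k^2/8\right).
\]
Since $k\geq c_1^{-1/2}$, the right-hand side tends to one as $c_1\to0$, uniformly in $k$. The total variation distance is at most $\sqrt{\chi^2}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.hidden}]
For a), take $k=d/2$ and $a^2=c_1/n$ in Example \ref{ex}. Then $ka^2\leq1$, and Lemma \ref{haar} applies with $N=n$ if $n\leq c_1d^2/4$. The bounds on $\rho$ and $\|\Delta\|_2$ follow from \eqref{rho} and \eqref{exfacts}.

For b), we have $\mu=\|\Delta\|_2^2$ in Lemma \ref{kernel}. The variable $\langle W_1,W_2\rangle$ is a signed sum of four terms $\langle\eta_s,\eta_t\rangle^2$ with $s\neq t$. The inner product of two independent standard Gaussian vectors in $\mathbb R^k$ has fourth moment $3k(k+2)$. Splitting $\langle\eta_s,\eta_t\rangle$ into its two halves shows that $\nu=Cd$ is admissible.
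\end{proof}

\paragraph*{Diagonal weights}
\begin{proof}[Proof of Theorem \ref{thm.diag} a)]
We begin with $F=2d$ and large $d$. As in \cite{DK}, frequent cells will mask coincidences in rare cells. Let $k=\lfloor d/2\rfloor$, and call the $k^2\leq n$ pairs $(l_1,l_2)$ with $l_1\leq k<l_2\leq2k$ cells. Independently, each cell is \emph{rare} or \emph{frequent} with probability $1/2$ and receives a random sign $\xi$.

Given these choices, each observation selects at most one cell, every cell having probability $1/n$. A selection is kept with probability $\lambda\leq1/2$ in a rare cell and $1/2$ in a frequent cell. If it is kept, then $\eta_t=\pm(e_{l_1}+\varsigma e_{l_2})$ with a random overall sign and the standard unit vectors $e_l$. In all other cases $\eta_t=0$. Under the null hypothesis, $\varsigma$ is a fresh random sign. Under the alternative, this is changed to $\varsigma=\xi y_t$ in rare cells.

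\emph{Signal.} The product of a rare cell has $|\delta_j|=2\lambda/n$ and $\Sigma_{jj}=\lambda/n$, so it contributes $\lambda$ to $\rho^D$. By Chebyshev's inequality, the cells contribute at least $\lambda k^2/4$ with prior probability at least $1-4/k^2$.

\emph{Correlation.} The probability $\pi_j=\Pr(q_{t,j}\neq0)$ does not depend on $t$. It satisfies $\pi_j\leq1/2$ and $\sum_j\pi_j\leq3/2$. Each cell involves three products, so at most $9k^2$ ordered pairs of products can be nonzero in the same observation. For any other pair $(i,j)$, the differences $W_{1,i}$ and $W_{1,j}$ are both nonzero with probability $2\pi_i\pi_j$, and then both have modulus one. As $\Pr(|W_{1,j}|=1)\geq\pi_j$, we get $\varrho_{ij}^2\leq4\pi_i\pi_j$. Hence $\Phi^2\leq9k^2+9\leq4d^2$.

\emph{Distance.} Reveal all selections. Given these, the cells are independent under both mixtures. A cell selected $N$ times has $3^N$ outcomes, since each selection is dropped or kept with one of two values of $\varsigma$. Every outcome has null probability at least $4^{-N}/2$. Outcomes with at most one kept selection have the same probability under both mixtures, because $\xi$ is a random sign. For the other outcomes the probabilities differ by at most $\lambda^2/2$. The chi-square divergence for the cell, and hence its Kullback--Leibler divergence, is thus at most $12^N\lambda^4$. Since $\E12^N\leq e^{11}$, the total Kullback--Leibler divergence is at most $e^{11}k^2\lambda^4$.

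With $\lambda=c/\sqrt k$, Pinsker's inequality bounds the total variation distance by $\beta/2$. Conditioning the prior of the alternative on at least $k^2/4$ rare cells adds at most $4/k^2\leq\beta/2$. We obtain an undetectable class with $\Phi\leq2d$ in which the cells contribute at least $cd^{3/2}$ to $\rho^D$.

For general $F$, put $g=\lfloor F/(2d)\rfloor$ and $d'=\lfloor d/g\rfloor$, which is large since $F\leq cd^2$. Apply the construction in dimension $d'$, repeat each score $g$ times and fill up with zeros. Each product is repeated at most $g^2$ times, and the product of each cell exactly $g^2$ times. Thus $\Phi\leq2g^2d'\leq F$ and $\rho^D\geq cg^2d'^{3/2}$. The last quantity is of order $\sqrt{\dd F}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.diag} b)]
The $j$th summand of \eqref{kdiag} is
\[
\kappa_j(w,w')=\int_0^\infty e^{-zG_j}\left(w_je^{-zw_j^2}\right)\left(w_j'e^{-zw_j'^2}\right)dz ,
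\]
so the kernel is bounded and has the form required in Lemma \ref{kernel}. It is invariant under rescaling of the coordinates. We therefore drop coordinates with $\Gamma_{jj}=0$ and assume $\Gamma_{jj}=1$ for the others. Then $s:=\sum_j\delta_j^2\geq\rho^D/n$ by \eqref{Gamma}.

From $1-e^{-x}\leq\sqrt x$ we get $|\E W_{1,j}e^{-zW_{1,j}^2}-\delta_j|\leq\sqrt z$. Together with $(1-e^{-x})/x\geq1/(1+x)$ and the Cauchy--Schwarz inequality, this gives
\[
\mu\geq\sum_j\frac{\delta_j^2}4\int_0^{\delta_j^2/4}e^{-zG_j}dz
\geq\sum_j\frac{\delta_j^4}{16+4\delta_j^2G_j}\geq\frac{s^2}{16\dd+4\sum_j\delta_j^2G_j}.
\]
The last sum has expectation $hs$, so it is at most $2hs/\beta$ with probability at least $1-\beta/2$.

The denominator of $\kappa_j(W_1,W_2)$ is the sum of $h+2$ exchangeable squares. Hence $\E\kappa_j(W_1,W_2)^2\leq1/((h+1)(h+2))\leq h^{-2}$. Let $L_j$ be the space of odd square integrable functions of $W_{1,j}$. The orthogonal projection from $L_i$ to $L_j$ has norm $\varrho_{ij}$, so its tensor square has norm $\varrho_{ij}^2$. Given the pilot sample, $\kappa_j(W_1,W_2)$ belongs to $L_j\otimes L_j$. Therefore
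\[
|\E^*\kappa_i\kappa_j|\leq\varrho_{ij}^2\left(\E^*\kappa_i^2\,\E^*\kappa_j^2\right)^{1/2}.
\]
Taking expectations and summing shows that $\nu=\Phi/h$ is admissible. Here, as in the statement of the theorem, the case $\Phi=0$ is understood to be excluded: in that case the products are constant and carry no change. With probability at least $1-\beta/2$,
\[
\frac{h\mu}\nu\geq\frac{(hs)^2}{\Phi(16\dd+8hs/\beta)}.
\]
We have $hs\geq\rho^D/5$ and $\Phi\leq\sqrt{\dd\Phi}$. The ratio therefore exceeds the constant of Lemma \ref{kernel} if $\rho^D\geq C\sqrt{\dd\Phi}$.
\end{proof}

\paragraph*{Functional weights}
\begin{proof}[Proof of Theorem \ref{thm.offset} a)]
Let $k$ be the largest even integer with $\tau k^3\leq1/16$. Then $k\geq16$ for $\tau\leq c$. Take $d=2k$, $a=1/k$ and $np=\min(n,\beta c_1k^2/2)$. With probability $1-p$ put $X_t=0$. Otherwise let $X_t$ be $\sigma$ times an observation from Example \ref{ex}, where $p\sigma^4d(d+2)=1$. Since $|\eta|^2$ has a $\chi_d^2$ distribution, $\E\|X\|^4=1$. The null distribution is defined in the same way with standard Gaussian scores.

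Reveal which observations are nonzero. By Markov's inequality, their number exceeds $c_1k^2$ with probability at most $\beta/2$. Otherwise Lemma \ref{haar} applies, so the total variation distance is at most $\beta$. We insert the operator with matrix $A/\sigma^2$ into \eqref{rhotau}. By \eqref{exfacts}, its squared norm is $pkd(d+2)/2\leq4pk^3$, and
\[
\rho^\tau\geq np\left(1-\frac4k-4\tau k^3\right)\geq\frac{np}2\geq\min\left(\frac n2,c\tau^{-2/3}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.offset} b)]
We have $\E\|W_1\|_2^2\leq\E\|X_1\|^4+\E\|X_n\|^4\leq2$. Put $A=(\Gamma+\tau)^{-1}\Delta$ and
\[
s=\langle A,\Delta\rangle=\E\langle A,W_1\rangle^2+\tau\|A\|_2^2 .
\]
By \eqref{Gamma}, $s\geq\rho^\tau/n$. Thus $sR\geq\rho^\tau\tau^{2/3}/5$, which we may assume to be at least $8$.

Let $\tilde\Delta=\E\tilde W_1$. The Cauchy--Schwarz and Markov inequalities give $|\langle A,\Delta-\tilde\Delta\rangle|\leq\sqrt{2s/R}\leq s/2$. Consequently
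\[
\mu=\langle\tilde\Delta,G^{-1}\tilde\Delta\rangle\geq\frac{s^2}{4\langle A,GA\rangle},\qquad
\E\langle A,GA\rangle\leq R\|A\|_2^2+h\E\langle A,W_1\rangle^2\leq h\tau^{-1/3}s .
\]
It follows that $h\mu\geq\beta s\tau^{1/3}/8$ with probability at least $1-\beta/2$.

To bound the noise, put $G_+=G+\tilde W_1\otimes\tilde W_1+\tilde W_2\otimes\tilde W_2$. Let $J$ be the matrix with entries $\langle\tilde W_t,G_+^{-1}\tilde W_{t'}\rangle$, indexed by $1$, $2$ and the pilot sample. Then $0\preceq J\preceq I$ and $J_{tt}\leq\|W_t\|_2^2/R$. By exchangeability,
\[
(h+2)(h+1)\E J_{12}^2\leq\E\tr J^2\leq\E\tr J\leq2(h+2)/R .
\]
Let $g=(\kappa(W_i,W_j))_{i,j\leq2}$. Its diagonal entries are at most one because of the truncation. By the Woodbury identity, the corresponding block of $J$ is $I-(I+g)^{-1}$. Hence $|g_{12}|=\det(I+g)|J_{12}|\leq4|J_{12}|$, and $\nu^2=32/(hR)=32h^{-2}\tau^{-2/3}$ is admissible. With probability at least $1-\beta/2$ we obtain $h\mu/\nu\geq c\rho^\tau\tau^{2/3}$, and Lemma \ref{kernel} completes the proof.
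\end{proof}

\end{document}
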